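# Exact Feedback Saddle Points for Zero-Sum Hybrid Games with Path-Differentiable Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player zero-sum hybrid games whose flows evolve in an open set, are affine in the inputs, and have separated convex–concave input costs. The maximizer resolves the set-valuedness of the dynamics and moves second at jumps. Let $V$ be a locally Lipschitz, path-differentiable viscosity solution of the hybrid Hamilton–Jacobi–Isaacs equation whose extrema at jumps are attained on locally bounded sets. We prove that $V$ yields an exact saddle point in explicit, memoryless, set-valued state feedback. Each law has closed-loop solutions against every input of the opponent, the two laws have solutions together, and every solution satisfies the corresponding cost bound. For outer semicontinuous laws, path differentiability cannot be dropped. When the input costs are quadratic, the laws have single-valued Borel selections that retain the cost bounds and still have solutions together. For linear quadratic games with spontaneous jumps, all hypotheses follow from strict feasibility of the attenuation level, with no Riccati or monotonicity condition.

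## 1. Introduction

Isaacs' method for a zero-sum differential game is to compute the value $V$ and let each player optimize the Hamiltonian at $\nabla V$ [3]. The value is rarely differentiable. At its kinks the resulting feedback is discontinuous, and the closed loop may have no solution, or may have solutions with the wrong cost.

The classical theories work around this difficulty. Berkovitz [4] restricts attention to pairs of feedback laws that are assumed to generate solutions. Krasovskii and Subbotin [5] use limits of sampled trajectories. In their setting, one feedback can be $\varepsilon$-optimal for a whole compact set of initial states [7], but an exactly optimal one need not exist [6]. Viscosity theory identifies the value through nonanticipative strategies, which are not state feedback laws; see [8], and [9] for hybrid controls. Exact results are available with more structure, such as one player [11], convex–concave games with linear dynamics [10], or short horizons on which the value is smooth [12].

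The same difficulty arises for hybrid inclusions [13],

$$
\dot x\in F(x,u,w)\quad x\in C,\qquad\qquad x^+\in G(x,u_D,w_D)\quad x\in D. \tag{1.1}
$$

Leudo and Sanfelice [2] give a verification theorem for games with unique solutions. Leudo, Ferrante and Sanfelice [1] extend it to set-valued data and locally Lipschitz $V$, and call the result a *weak* saddle point because it concerns the costliest solution. Their theorem takes the feedback laws as given, and its proof uses solutions of an auxiliary "maximal system." It also requires one input of the minimizer to work for every element of Clarke's generalized gradient, which can be impossible even for a piecewise linear value (Example 6.2). They leave open the existence of equilibria under conditions on the data.

### 1.1. Contribution

We show that Isaacs' method works after one correction. Let $H$ be the Hamiltonian. **The minimizer uses only the generalized gradients at which $H\le0$, and the maximizer only those at which $H\ge0$.** The resulting differential inclusions are not convex valued, so the main task is to prove that they have solutions. For the games described in Section 3, we obtain the following.

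- Theorem 5.1 treats path-differentiable $V$ whose extrema at jumps are attained on locally bounded sets. The corrected laws form an exact saddle point if and only if $V$ is a viscosity solution. No regularity of the singular set is assumed.
- Proposition 4.3 applies to every locally Lipschitz viscosity solution. From each point it gives a flow along which both players optimize the Hamiltonian at a common generalized gradient and the cost equals the decrease of $V$.
- Theorem 5.3 gives single-valued Borel laws, with solutions when played together, if the input costs are quadratic.
- Corollary 6.1 gives an existence condition, not involving $V$, for the linear quadratic game of [1] when the maximizer moves second at jumps or only one player has a jump input.
- Proposition 6.3 gives a family of games in which path differentiability is necessary and sufficient for outer semicontinuous exact laws.

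Several tools are borrowed. Proximal aiming is from [7]. Using a chain rule to solve a nonconvex inclusion goes back to Bressan, Cellina and Colombo [16], and our limit argument is a form of Minty's trick. The martingale in Proposition 4.3 is the pathwise form of Evans' adjoint method [17]; see also [18]. Theorem 5.3 uses Krylov's selection procedure [19, Chapter 12], which was applied to semiflows in [20].

Sections 2 and 3 contain the definitions. Section 4 treats the flows, Section 5 proves the main theorems, and Section 6 gives applications and examples.

### 1.2. Notation

We write $\mathbb B(x,r)$ for the closed ball, $p\cdot v$ for the inner product, and $a^*$ for the convex conjugate of $a$. The sets $D^-V$, $D^+V$ and $\partial V$ are the Fréchet subdifferential, the Fréchet superdifferential and Clarke's generalized gradient. For locally Lipschitz $V$, the map $\partial V$ is locally bounded, convex valued and outer semicontinuous, and it contains $D^\pm V$ [21]. In proofs, $C$ denotes a constant that may change from line to line.

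## 2. Preliminaries

**Definition 2.1 (Path differentiability [14, 15]).** A locally Lipschitz function $V$ on an open set is *path differentiable* if, for every absolutely continuous curve $x$ in that set and almost every $t$,

$$
\frac{d}{dt}V(x(t))=p\cdot\dot x(t)\qquad\text{for all }p\in\partial V(x(t)). \tag{2.1}
$$

Such functions are also called nonpathological. They include $C^1$, semiconvex, semiconcave and locally Lipschitz semialgebraic functions. The class is closed under sums, differences, and finite maxima and minima [15].

We repeatedly use the following consequence of Mazur's lemma.

**Lemma 2.2 (Weak limits).** *Let $z_k\to z$ weak-$*$ in $L^\infty$. Suppose that, for almost every $t$, the distance from $z_k(t)$ to a closed convex set $\Gamma(t)$ tends to zero. Then $z(t)\in\Gamma(t)$ for almost every $t$.*

## 3. Two-Player Zero-Sum Hybrid Games

### 3.1. Game Formulation

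The state space is $X=O\cup D\subset\mathbb R^n$. The flow set $O$ is open, the jump set $D$ is closed relative to $X$, and the two may overlap. The dynamics are

$$
\dot x=f(x)+g_1(x)u+g_2(x)w\quad x\in O,\qquad\quad x^+=g_D(x,u_D,w_D)\quad x\in D. \tag{3.1}
$$

The stage costs are $L_C(x,u,w)=\ell(x)+a(u)-b(w)$ and $L_D(x,u_D,w_D)$.

**Standing assumptions.**

1. The maps $f,g_1,g_2,\ell$ are locally Lipschitz on $\mathbb R^n$.
2. The functions $a,b$ take values in $(-\infty,\infty]$ and are proper, lower semicontinuous, convex and superlinear. Hence $a^*$ and $b^*$ are finite.
3. The jump inputs range over nonempty closed sets $U_D,W_D$ in Euclidean spaces. The maps $L_D$ and $g_D$ are continuous, and $g_D$ takes values in $X$.

Item 2 allows positive definite quadratic costs and, through indicator functions, compact convex input constraints.

Player $P_1$ minimizes and chooses $u$ and $u_D$. Player $P_2$ maximizes and chooses $w$, whether to flow or jump on $O\cap D$, and $w_D$ after seeing $u_D$.

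As in the maximal system of [1], set-valuedness is resolved in favor of $P_2$. A term $g_3(x)\Delta$ in the flow map, with $\Delta$ compact and convex, becomes an extra component of $w$ whose cost is the indicator of $\Delta$. A parameter of a set-valued jump map becomes a component of $w_D$.

A *flow input* on a compact interval is a bounded measurable function whose cost $a(u(\cdot))$ or $b(w(\cdot))$ is integrable. Solutions are hybrid arcs in $X$, together with their inputs, as in [1, 13]. In particular, the differential equation holds almost everywhere, and the state is in $O$ on the interior of each flow interval. We write $J(t,j)$ for the cost accumulated up to hybrid time $(t,j)$.

### 3.2. Equilibrium Solution Concept

**Definition 3.1 (Feedback laws).** A law of $P_1$ consists of maps $K_{C1}:O\rightrightarrows\operatorname{dom}a$ and $K_{D1}:D\rightrightarrows U_D$. A law of $P_2$ consists of an open set $O_2\subset O$, a set $D_2\subset D$ with $O_2\cup D_2=X$, and maps $K_{C2}:O_2\rightrightarrows\operatorname{dom}b$ and $K_{D2}:D_2\times U_D\rightrightarrows W_D$. All four maps are locally bounded and have nonempty values.

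A solution *obeys* a law if that player's inputs lie in the prescribed sets at all jumps and at almost all flow times. To obey the law of $P_2$, it must also flow only in $O_2$ and jump only from $D_2$.

**Definition 3.2 (Playability).** The law of $P_1$ is *playable* if, for every $\xi\in O$ and every flow input $w$, some flow of positive duration from $\xi$ with input $w$ obeys it. Playability for $P_2$ is defined in the same way, with $\xi\in O_2$. The laws are *jointly playable* if, from every $\xi\in O_2$, some flow of positive duration obeys both.

Thus a playable law can extend every compact solution, whatever the opponent does next.

**Definition 3.3 (Exact saddle point).** A pair of laws is an *exact saddle point with value $V$* if each law is playable, the laws are jointly playable, and, for every $\xi\in X$ and at every hybrid time,

$$
J(t,j)+V(x(t,j))\le V(\xi)\quad\text{for every solution from $\xi$ obeying the law of }P_1, \tag{3.2}
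$$

$$
J(t,j)+V(x(t,j))\ge V(\xi)\quad\text{for every solution from $\xi$ obeying the law of }P_2. \tag{3.3}
$$

**Remark 3.4 (Total cost).** Given a terminal cost $q$, let $\mathcal J$ be the upper limit of $J(t,j)+q(x(t,j))$ at the end of the domain. Consider solutions along which $V-q$ tends to zero, a terminal condition of the kind used in [1]. Then $\mathcal J\le V(\xi)$ under the first law, $\mathcal J\ge V(\xi)$ under the second, and $\mathcal J=V(\xi)$ under both. It does not matter how the opponent's input is generated.

### 3.3. Problem Statement

The Hamiltonian is

$$
H(x,p)=p\cdot f(x)+\ell(x)-a^*(-g_1(x)^\top p)+b^*(g_2(x)^\top p).
$$

It is the saddle value of $p\cdot\dot x+L_C$. The optimal inputs form the nonempty compact convex sets

$$
\mathcal U(x,p)=\partial a^*(-g_1(x)^\top p),\qquad \mathcal W(x,p)=\partial b^*(g_2(x)^\top p).
$$

At jumps, let

$$
\mathcal L_D=L_D+V\circ g_D,\qquad MV(x)=\min_{u_D}\max_{w_D}\mathcal L_D(x,u_D,w_D).
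$$

We call $V:X\to\mathbb R$ *admissible* if it is locally Lipschitz and both extrema are attained, on sets that are locally bounded in $(x,u_D)$ and in $x$, respectively. The second requirement is automatic when $U_D$ and $W_D$ are compact. For admissible $V$, the function $MV$ is continuous and the sets of extremizers are outer semicontinuous. Define

$$
D^*=\{x\in D:MV(x)=V(x)\},\qquad \Omega=O\setminus D^*.
$$

The set $\Omega$ is open.

**Definition 3.5 (Viscosity solution).** An admissible $V$ is a *viscosity solution* if

- **(H1)** $H(x,p)\le0$ for all $x\in O$ and $p\in D^-V(x)$;
- **(H2)** $H(x,p)\ge0$ for all $x\in\Omega$ and $p\in D^+V(x)$;
- **(H3)** $MV\le V$ on $D$, with equality on $D\setminus O$.

*Problem:* Given a viscosity solution $V$, find an exact saddle point with value $V$.

Our candidate has $O_2=\Omega$, $D_2=D^*$, and

$$
\begin{aligned}
K_{C1}(x)&=\bigcup\{\mathcal U(x,p):\ p\in\partial V(x),\ H(x,p)\le0\},\\
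K_{C2}(x)&=\bigcup\{\mathcal W(x,p):\ p\in\partial V(x),\ H(x,p)\ge0\},\\
K_{D1}(x)&=\operatorname*{arg\,min}_{u_D}\max_{w_D}\mathcal L_D(x,u_D,w_D),\\
K_{D2}(x,u_D)&=\operatorname*{arg\,max}_{w_D}\mathcal L_D(x,u_D,w_D).
\end{aligned} \tag{3.4}
$$

These maps are locally bounded and outer semicontinuous.

## 4. Cost Evaluation and Existence of Closed-Loop Flows

Replacing $(V,\ell)$ by $(-V,-\ell)$ and exchanging $(a,g_1)$ with $(b,g_2)$ turns $H(x,p)$ into $-H(x,-p)$ and exchanges the two flow laws. It is therefore enough to prove one-sided statements about flows for $P_1$.

### 4.1. Cost Bounds

**Proposition 4.1 (Bounds for every solution).** *Let $V$ be admissible and path differentiable on $O$, and suppose (H3) holds. Then the maps (3.4) satisfy (3.2) and (3.3).*

*Proof.* Consider a flow time at which (2.1) holds and $u\in K_{C1}(x)$. Choose $p\in\partial V(x)$ with $u\in\mathcal U(x,p)$ and $H(x,p)\le0$. Then $p\cdot g_1u+a(u)=-a^*(-g_1^\top p)$, so

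$$
\frac{d}{dt}V(x)+L_C=p\cdot f+\ell-a^*(-g_1^\top p)+\big(p\cdot g_2w-b(w)\big)\le H(x,p)\le0.
$$

At a jump with $u_D\in K_{D1}(x)$, we have $L_D+V(x^+)\le MV(x)\le V(x)$. Integrating and summing gives (3.2), with continuity of $V$ covering the endpoints of flow intervals.

For (3.3), the flow inequality follows by symmetry. At a jump from $D^*$ with $w_D\in K_{D2}(x,u_D)$, we have $L_D+V(x^+)\ge MV(x)=V(x)$. ∎

### 4.2. Solutions Against an Arbitrary Input

Approximate solutions may chatter among several generalized gradients, and averaging need not preserve $H\le0$. The chain rule shows that the averages which actually occur do preserve it.

**Proposition 4.2 (Playability).** *Let $V$ be locally Lipschitz and path differentiable on an open set, with $H(x,p)\le0$ for all $p\in D^-V(x)$ there. For every $\xi$ in this set and every flow input $w$, there is a flow of positive duration from $\xi$ with input $w$ and with $u(t)\in K_{C1}(x(t))$ almost everywhere.*

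*Proof.* Let $V$ be $\Lambda$-Lipschitz on a ball $\mathbb B(\xi,2r)$ inside the open set. For $x\in\mathbb B(\xi,r)$ and small $\alpha>0$, define

$$
V_\alpha(x)=\min_{y\in\mathbb B(\xi,2r)}\Big\{V(y)+\frac{|x-y|^2}{2\alpha}\Big\}.
$$

Then $|V_\alpha-V|\le C\alpha$, and a minimizer $y$ satisfies $|x-y|\le2\Lambda\alpha$. The vector $p=(x-y)/\alpha$ belongs to $D^-V(y)$, so $|p|\le\Lambda$ and $H(y,p)\le0$. Using the same $y$ at another point $x'$ gives

$$
V_\alpha(x')\le V_\alpha(x)+p\cdot(x'-x)+\frac{|x'-x|^2}{2\alpha}. \tag{4.1}
$$

Sample the state with period $\alpha^2$. At each sample, choose $y$ and $p$ as above and hold an input in $\mathcal U(y,p)$. The velocities are bounded independently of $\alpha$, so the resulting trajectories $x_\alpha$ stay in $\mathbb B(\xi,r)$ on a common interval $[0,T]$.

Let $y_\alpha,p_\alpha,u_\alpha$ be the held values, and put $z_\alpha=-g_1(y_\alpha)^\top p_\alpha$. Then

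$$
a(u_\alpha)+a^*(z_\alpha)=z_\alpha\cdot u_\alpha, \tag{4.2}
$$

and all three terms are uniformly bounded. Summing (4.1) gives, for $0\le s<t\le T$,

$$
V(x_\alpha(t))-V(x_\alpha(s))\le\int_s^t p_\alpha\cdot\dot x_\alpha+C\alpha. \tag{4.3}
$$

Along a sequence $\alpha\to0$, the functions $x_\alpha$ and $y_\alpha$ converge uniformly to some $x$. We may also assume that $p_\alpha$, $u_\alpha$, $a(u_\alpha)$ and $a^*(z_\alpha)$ converge weak-$*$ to functions $p$, $u$, $A$ and $A'$. Then $\dot x=f+g_1u+g_2w$, and $z_\alpha$ converges weak-$*$ to $z=-g_1(x)^\top p$. Lemma 2.2, applied to $\partial V$ and to the epigraphs of $a$ and $a^*$, gives

$$
p\in\partial V(x),\qquad a(u)\le A,\qquad a^*(z)\le A'\qquad\text{almost everywhere.}
$$

Passing to the limit in (4.3) and using (4.2) yields

$$
\frac{d}{dt}V(x)\le p\cdot(f+g_2w)-(A+A').
$$

By (2.1), the left side equals $p\cdot(f+g_2w)-z\cdot u$. Together with Fenchel's inequality, this gives

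$$
A+A'\le z\cdot u\le a(u)+a^*(z)\le A+A'.
$$

Equality holds throughout. Hence $u\in\partial a^*(z)=\mathcal U(x,p)$ and $A'=a^*(z)$.

Finally, $H(y_\alpha,p_\alpha)\le0$, the convexity of $b^*$, and Lemma 2.2 imply

$$
p\cdot f+\ell-A'+b^*(g_2^\top p)\le0.
$$

Since $A'=a^*(z)$, this says $H(x,p)\le0$. Thus $u\in K_{C1}(x)$ almost everywhere. ∎

### 4.3. Solutions When Both Laws Are Played

The preceding argument fails when both inputs chatter, because their contributions to the chain rule can cancel. We instead construct approximations whose gradients converge strongly. Probability enters only in the proof.

**Proposition 4.3 (Exact cost along a common gradient).** *Let $V$ be locally Lipschitz on an open set, with $H\le0$ on $D^-V$ and $H\ge0$ on $D^+V$ there. From every $\xi$ in this set there are a flow $(x,u,w)$ on some interval $[0,T]$, $T>0$, and a measurable function $p$ such that, almost everywhere,*

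$$
p\in\partial V(x),\quad u\in\mathcal U(x,p),\quad w\in\mathcal W(x,p),\quad \frac{d}{dt}V(x)=-L_C(x,u,w). \tag{4.4}
$$

*If $V$ is path differentiable, then also $H(x,p)=0$ almost everywhere.*

*Proof.* **a) Localization.** Choose $\mathbb B(\xi,3r)$ inside the open set. Redefine $V$ outside this ball so that it is bounded and $\Lambda$-Lipschitz on $\mathbb R^n$. Let $\chi(x,p)\ge0$ be smooth, with compact support in $\{|x-\xi|<3r\}$, and equal to one when $|x-\xi|\le2r$ and $|p|\le\Lambda+1$. Then $V$ is a stationary viscosity solution of $\partial_s\psi=(\chi H)(x,\nabla\psi)$ on $\mathbb R^n$.

In the formula for $H$, mollify each of $f,g_1,g_2,\ell,a^*,b^*$ at scale $\varepsilon$, and multiply the result by $\chi$. Call this function $H^\varepsilon$. It is smooth and converges uniformly to $\chi H$, and its first derivatives are bounded by a constant $C_0$ independent of $\varepsilon$. Fix $T\in(0,1]$ with $C_0T\le r$.

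Let $S^\varepsilon_s$ be the solution operator of

$$
\partial_s\psi=H^\varepsilon(x,\nabla\psi)+\varepsilon\Delta\psi .
$$

We use three standard facts about this semilinear heat equation. The operator $S_s^\varepsilon$ is nonexpansive in the supremum norm. Data with bounded derivatives of all orders give solutions with the same property on bounded time intervals. Finally, by the vanishing viscosity theorem [22],

$$
e(\varepsilon):=\sup_{s\le1}\|S^\varepsilon_sV-V\|_\infty\to0\qquad\text{as }\varepsilon\to0.
$$

**b) Smoothing at separated scales.** Uniform convergence alone does not keep the approximate gradients near $\partial V$, so we insert additional mollifications.

Let $N=2^m$ with $m\ge1$, $t_k=kT/N$ and $\eta_k=N^{-k-2}$. Choose $\varepsilon\le1/N$ with $e(\varepsilon)\le\eta_N$. Let $\varrho$ be a smooth even probability density supported in the unit ball, and let $\varrho_k$ be its rescaling to radius $\eta_k$. Starting from $\psi(T,\cdot)=V$, define backward in time

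$$
\psi(t,\cdot)=S^\varepsilon_{t_k-t}\big(\psi(t_k,\cdot)*\varrho_k\big),\qquad t\in[t_{k-1},t_k).
$$

Put $d_k=\|\psi(t_k,\cdot)-V\|_\infty$, so that $d_N=0$. On $[t_{k-1},t_k)$ the error is at most $d_k+(\Lambda+1)\eta_k$. Backward induction gives

$$
\|\psi(t,\cdot)-V\|_\infty\le2(\Lambda+1)\eta_k,\qquad t\in[t_{k-1},t_k). \tag{4.5}
$$

In particular, $d_k\le C\eta_k/N$. Differentiating the kernel therefore yields

$$
\|\nabla\psi(t_k-,\cdot)-(\nabla V)*\varrho_k\|_\infty\le Cd_k/\eta_k\le C/N. \tag{4.6}
$$

**c) The gradient is a martingale up to bounded drift.** Define a process $Y$ on $[0,T)$ with $Y_0=\xi$. Between grid times, let

$$
dY_t=H^\varepsilon_p(Y_t,P_t)\,dt+\sqrt{2\varepsilon}\,dB_t,\qquad P_t:=\nabla\psi(t,Y_t),
$$

where $B$ is a Brownian motion. At each $t_k$ with $0<k<N$, add to $Y$ an independent displacement with density $\varrho_k$.

Between grid times, Itô's formula and the equation for $\psi$ give

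$$
dP_t=-H^\varepsilon_x\,dt+\sqrt{2\varepsilon}\,\nabla^2\psi\,dB_t,\qquad
d\psi(t,Y_t)=(P_t\cdot H^\varepsilon_p-H^\varepsilon)\,dt+\sqrt{2\varepsilon}\,P_t\cdot dB_t .
$$

At a grid time, the conditional mean of $P_{t_k}$ is $P_{t_k-}$, because $\psi(t_k-,\cdot)=\psi(t_k,\cdot)*\varrho_k$. Hence

$$
Z_t=P_t+\int_0^tH_x^\varepsilon(Y_s,P_s)\,ds
$$

is a martingale. Since $|P_{T-}|\le\Lambda$, both $Z$ and $P$ are bounded independently of $N$.

Partition $[0,T)$ into $2^i$ equal intervals. Let $P^{(i)}$ be the step function whose value on each interval is the left limit of $P$ at its right endpoint. Orthogonality of martingale increments gives $\mathbb E\|P-P^{(i)}\|_{L^2}^2\le C2^{-i}$. Thus

$$
\mathbb E\sum_{i\ge0}2^{i/2}\|P-P^{(i)}\|_{L^2}^2\le C. \tag{4.7}
$$

Now consider the remainders

$$
Y_t-\xi-\int_0^tH_p^\varepsilon\,ds,\qquad
V(Y_t)-V(\xi)-\int_0^t(P_s\cdot H_p^\varepsilon-H^\varepsilon)\,ds. \tag{4.8}
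$$

The expectations of their supremum norms tend to zero as $N\to\infty$. Indeed, the stochastic integrals contribute $O(\sqrt\varepsilon)$ by Doob's inequality. By (4.5), the discontinuities at grid times and the replacement of $\psi$ by $V$ contribute $O(\sum_k\eta_k)$.

**d) Passage to the limit.** By Markov's inequality, we can choose one sample path for each $N$ so that the sums in (4.7) are uniformly bounded and the remainders (4.8) tend to zero uniformly.

For each $i$, the chosen functions $P$ lie within $C2^{-i/4}$ of a bounded set in a finite-dimensional subspace of $L^2$. They are therefore precompact in $L^2$. Along a subsequence, $Y$ converges uniformly to a Lipschitz curve $x$ in $\mathbb B(\xi,r)$. Along a further subsequence, both $P$ and $P^{(m)}$ converge to a function $p$ in $L^2$ and almost everywhere.

By (4.6), the value of $P^{(m)}$ on $[t_{k-1},t_k)$ is within $C/N$ of the closed convex hull of $\partial V(\mathbb B(Y_{t_k-},\eta_k))$. Outer semicontinuity and convexity of $\partial V$ give $p(t)\in\partial V(x(t))$ almost everywhere.

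In particular, for almost every $t$, the cutoff $\chi$ eventually equals one near $(Y_t,P_t)$. At such times,

$$
H_p^\varepsilon(Y_t,P_t)=f(x)+g_1(x)u_N+g_2(x)w_N+o(1),
$$

where $u_N$ and $w_N$ are the gradients of the mollified $a^*$ and $b^*$ at their respective arguments. They are uniformly bounded, and their distances to $\mathcal U(x,p)$ and $\mathcal W(x,p)$ tend to zero almost everywhere. By Lemma 2.2, subsequential weak-$*$ limits satisfy $u\in\mathcal U(x,p)$ and $w\in\mathcal W(x,p)$.

Because $P$ converges strongly, we may pass to the limit in both expressions in (4.8). This gives

$$
\dot x=f+g_1u+g_2w,\qquad \frac{d}{dt}V(x)=p\cdot\dot x-H(x,p).
$$

For these inputs, $H(x,p)=p\cdot\dot x+L_C$, which proves (4.4). If (2.1) holds, the second identity also gives $H(x,p)=0$. ∎

## 5. Saddle-Point Equilibrium Solution

**Theorem 5.1 (Necessary and sufficient conditions).** *Consider the game (3.1) under the standing assumptions. Let $V$ be admissible and path differentiable on $O$. The following are equivalent.*

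1. *$V$ is a viscosity solution.*
2. *The outer semicontinuous maps (3.4) form an exact saddle point with value $V$.*
3. *Some pair of laws forms an exact saddle point with value $V$.*

*Proof.* Assume item 1. By (H3), $\Omega\cup D^*=X$. The proximal construction in Proposition 4.2 gives bounded subgradients with $H\le0$ at points approaching any $x\in O$. Taking a limit shows that $K_{C1}(x)$ is nonempty. By symmetry, $K_{C2}$ has nonempty values on $\Omega$.

Proposition 4.2 and its symmetric version give playability of each law. Proposition 4.3, applied on $\Omega$, gives flows with $H(x,p)=0$, and these obey both laws. Proposition 4.1 gives the cost bounds. This proves item 2, which implies item 3.

Assume item 3. Fix $\xi\in O$ and $p\in D^-V(\xi)$, and let $P_2$ apply a constant input in $\mathcal W(\xi,p)$. Playability gives a flow obeying the law of $P_1$, with $|x(t)-\xi|=O(t)$. By (3.2) and Fenchel's inequality,

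$$
0\ge J(t,0)+V(x(t))-V(\xi)\ge\int_0^t(L_C+p\cdot\dot x)\,ds-o(t)\ge tH(\xi,p)-o(t).
$$

This proves (H1). By symmetry, $H\ge0$ on $D^+V$ throughout $O_2$.

Applied to a single jump, (3.2) gives $MV\le V$ on $D$, and (3.3) gives $MV\ge V$ on $D_2$. Hence $D_2\subset D^*$. Since $O_2\cup D_2=X$, we obtain $D\setminus O\subset D^*$ and $\Omega\subset O_2$. Conditions (H3) and (H2) follow. ∎

**Remark 5.2 (Interpretation and scope).** The set-valued law describes ideal sliding. The solutions in Proposition 4.2 are limits of sample-and-hold state feedback that never observes $w$. We do not claim that sampling an arbitrary selection of $K_{C1}$ is optimal, so there is no conflict with [6].

Path differentiability is automatic if $O\cap D=\emptyset$ and $H$ is strictly convex, or strictly concave, in $p$. Locally Lipschitz viscosity solutions are then locally semiconvex or semiconcave [23, Section 5.3].

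An arbitrary single-valued selection of (3.4) retains the cost bounds, but its closed loop may have no solutions. With quadratic input costs, the selection can be made so that joint solutions survive.

**Theorem 5.3 (Single-valued Borel laws).** *Let $a(u)=u^\top R_1u$ and $b(w)=w^\top R_2w$, with $R_1,R_2$ positive definite. Let $V$ be a viscosity solution that is path differentiable on $O$. Then the maps (3.4) have single-valued Borel selections that are jointly playable and satisfy (3.2) and (3.3). On $\Omega$, the flow laws have the form*

$$
\kappa_{C1}(x)=-\tfrac12R_1^{-1}g_1(x)^\top\pi(x),\qquad \kappa_{C2}(x)=\tfrac12R_2^{-1}g_2(x)^\top\pi(x),
$$

*where $\pi$ is Borel, $\pi(x)\in\partial V(x)$, and $H(x,\pi(x))=0$.*

*Proof.* Write $H=p\cdot f+\ell+\tfrac12p^\top S(x)p$ with $S(x)$ symmetric, and let

$$
\Gamma(x)=\{p\in\partial V(x):H(x,p)=0\},\qquad x\in\Omega.
$$

This map is outer semicontinuous and compact valued. Its values are nonempty, since they contain all limits of gradients of $V$.

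Choose a smooth proper function $\theta:\Omega\to[0,\infty)$. Then choose a continuous $\rho>0$ on $\Omega$ such that $\rho|p|\le1$ and $\rho|\nabla\theta\cdot(f+Sp)|\le1$ for all $p\in\partial V(x)$. Let $\mathcal T(\xi)$ be the set of pairs $(x,p)$ on $[0,\infty)$ satisfying

$$
x(0)=\xi,\qquad \dot x=\rho(x)\big(f(x)+S(x)p\big),\qquad p\in\Gamma(x)\quad\text{almost everywhere.}
$$

The factor $\rho$ keeps such curves in compact subsets of $\Omega$ on bounded time intervals, locally uniformly in $\xi$. Proposition 4.3, a time change, and continuation show that $\mathcal T(\xi)$ is nonempty.

Suppose only that $p\in\partial V(x)$ and that the differential equation holds. Then (2.1) gives

$$
2\rho H(x,p)=p\cdot\dot x+\rho\,(p\cdot f+2\ell)=\frac{d}{dt}V(x)+\rho\,(p\cdot f+2\ell).
$$

The nonconvex constraint $H(x,p)=0$ is therefore equivalent to

$$
V(x(t))-V(\xi)+\int_0^t\rho\,(p\cdot f+2\ell)\,ds=0\qquad\text{for all }t\ge0,
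$$

which is *affine* in $p$. By Lemma 2.2, the graph of $\mathcal T$ is closed under local uniform convergence of $x$ and weak-$*$ convergence of $\rho(x)p$. In this metrizable topology, $\mathcal T$ is compact valued and upper semicontinuous.

The family $\mathcal T$ is also closed under time shifts and under concatenation. Enumerate the continuous functionals

$$
\int_0^\infty e^{-kt}\arctan x_i(t)\,dt,\qquad \int_0^\infty e^{-kt}\rho(x(t))p_i(t)\,dt,\qquad k\ge1,\ 1\le i\le n,
$$

and successively retain only their maximizers in each $\mathcal T(\xi)$.

Each step preserves nonempty compact values and Borel measurability [19, Section 12.1]. It also preserves closure under shifts and concatenation. Indeed, a tail that is not maximizing could be replaced by a better one, and replacing one maximizing tail by another leaves the integral unchanged.

By uniqueness of Laplace transforms, the intersection of these sets is a single pair $(x^\xi,p^\xi)$. It depends in a Borel way on $\xi$, and its shift by $t$ is the pair selected at $x^\xi(t)$. Define

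$$
\pi(\xi)=\lim_{k\to\infty}k\int_0^{1/k}p^\xi(s)\,ds
$$

when this limit exists and belongs to $\Gamma(\xi)$. Elsewhere, use a fixed Borel selection of $\Gamma$. The shift property and Lebesgue's differentiation theorem give $\pi(x^\xi(t))=p^\xi(t)$ for almost every $t$. Undoing the time change proves joint playability.

On $O\setminus\Omega$ and at jumps, take any Borel selections of (3.4). The cost bounds follow from Proposition 4.1. ∎

**Remark 5.4 (Weak saddle points).** Suppose also that $O\cap D=\emptyset$, that $q=V$, and that $w_D$ only parametrizes a set-valued jump map. Leave that map unresolved, and let $\hat{\mathcal J}$ be the worst-case cost over maximal solutions. The bound (3.2) covers every resolution, and (3.3) covers the maximizing one. Hence

$$
\hat{\mathcal J}(\xi,\kappa_1,\kappa_2')\le\hat{\mathcal J}(\xi,\kappa_1,\kappa_2)=V(\xi)\le\hat{\mathcal J}(\xi,\kappa_1',\kappa_2)
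$$

for all deviations that generate solutions. This is the feedback form of the weak saddle-point inequality in [1].

## 6. Applications and Examples

### 6.1. Linear Quadratic Games with Spontaneous Jumps

Consider the game of [1, Section 7.1], with state $x=(y,\tau)$, $y\in\mathbb R^d$, and dynamics

$$
\begin{aligned}
\dot y&=A_Cy+B_{C1}u+B_{C2}w,&\dot\tau&=1,&&\tau<\bar T,\\
y^+&=A_Dy+B_{D1}u_D+B_{D2}\omega,&\tau^+&\in[0,\bar T],&&\tau=\bar T.
\end{aligned}
$$

Here $w_D=(\omega,\tau^+)$. After rescaling the disturbances, the costs are

$$
L_C=y^\top Q_Cy+u^\top R_Cu-\gamma^2|w|^2,\qquad L_D=y^\top Q_Dy+u_D^\top R_Du_D-\gamma^2|\omega|^2,
$$

with positive definite weights. Write the total cost as $E_1-\gamma^2E_2$, where $E_2$ is the disturbance energy.

A *nonanticipative strategy* chooses a locally square-integrable $u$ causally from the inputs of $P_2$, and chooses each $u_D$ before the corresponding $w_D$. Define

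$$
V(y,\tau)=\inf_{\text{strategies}}\ \sup_{\text{resets},\ E_2<\infty}\ (E_1-\gamma^2E_2).
$$

The result in [1] assumes a nonincreasing solution of a hybrid Riccati equation. The next result needs only strict feasibility.

**Corollary 6.1 (Existence without a Riccati condition).** *Suppose there are $\gamma_0\in(0,\gamma)$ and $c>0$ such that, from every $(y,\tau)\in\mathbb R^d\times[0,\bar T]$, some nonanticipative strategy guarantees*

$$
E_1\le\gamma_0^2E_2+c|y|^2 \tag{6.1}
$$

*for all resets and finite-energy disturbances. Then, for some $\eta>0$, $V$ is a viscosity solution on $X=\mathbb R^d\times(-\eta,\bar T]$ and is path differentiable on $O=\mathbb R^d\times(-\eta,\bar T)$. Consequently, (3.4) is an exact saddle point and Theorem 5.3 applies. If $B_{D1}=0$ or $B_{D2}=0$, the input $\omega$ can be chosen without knowing $u_D$.*

*Proof.* **a) Dependence on $y$.** With $u=0$ on an interval of length at most $\eta\le1$, we have $|y(t)|^2\le C|y(0)|^2+C\eta\|w\|_{L^2}^2$. Thus (6.1) extends to $\tau>-\eta$ for small $\eta$, with a larger $c$.

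The timer does not depend on the inputs of $P_1$, so strategies from the same $\tau$ can be averaged and rescaled. Therefore $V(\cdot,\tau)$ is convex, even and homogeneous of degree two, with $0\le V\le c|y|^2$. It is the square of a seminorm, and

$$
|V(y,\tau)-V(y',\tau)|\le c(|y|+|y'|)\,|y-y'|. \tag{6.2}
$$

**b) Viscosity inequalities.** Restricting and concatenating strategies gives the dynamic programming principle. In particular, for constant inputs $\bar u,\bar w$ and $\tau+t\le\bar T$,

$$
\inf_u\{J(t,0)+V(x(t))\}\big|_{w=\bar w}\ \le\ V(x)\ \le\ \sup_w\{J(t,0)+V(x(t))\}\big|_{u=\bar u}. \tag{6.3}
$$

Let $v$ denote the free input in either expression, and let $y$ range over a bounded set. On $[0,t]$ we have $|y(s)-y|\le C(t+\sqrt t\,\|v\|_{L^2})$. By (6.2), each expression in braces equals $V(y,\tau+t)$, plus the definite quadratic cost of $v$, up to an error of at most

$$
C\big(t+\sqrt t\,\|v\|_{L^2}+t\|v\|_{L^2}^2\big).
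$$

For small $t$, both extrema are therefore within $Ct$ of $V(y,\tau+t)$. Hence $V$ is locally Lipschitz on $X$.

The same estimate lets us restrict both extrema to $\|v\|_{L^2}^2\le Ct$, where $|x(s)-x|\le Ct$ for $s\le t$. For $p\in D^-V(x)$ and $\bar w\in\mathcal W(x,p)$, the left side of (6.3) is then at least $V(x)+tH(x,p)-o(t)$. This gives (H1). The right side gives (H2) in the same way.

**c) Jumps.** From $(0,\bar T)$, a strategy satisfying (6.1) must choose $u_D=0$. Its continuation shows that $V(B_{D2}\omega,\tau^+)\le\gamma_0^2|\omega|^2$. Consequently,

$$
V(y^+,\tau^+)^{1/2}\le C(|y|+|u_D|)+\gamma_0|\omega|.
$$

Since $\gamma_0<\gamma$, the maximizers at jumps exist and are locally bounded. So do the minimizers, because the maximum is at least $u_D^\top R_Du_D$. Thus $V$ is admissible, and dynamic programming gives $MV=V$ on $D$.

**d) Joint semiconvexity.** Let $U^\lambda(y,s)$ be the value of the flow game with horizon $s>0$, terminal cost $V(\cdot,\bar T)$, and disturbance weight $\lambda\ge\gamma_0^2$. Then $U^{\gamma^2}(y,s)=V(y,\bar T-s)$, and (6.1) gives $0\le U^\lambda\le c|y|^2$. Averaging strategies shows that $U^\lambda$ is convex in $\lambda$. Hence, for $\delta\ge0$,

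$$
U^{\gamma^2}(y,s)-U^{\gamma^2+\delta}(y,s)\le\frac{c|y|^2}{\gamma^2-\gamma_0^2}\,\delta . \tag{6.4}
$$

Rescale time to $[0,1]$ and multiply both inputs by $\sqrt s$. With $\zeta=(y,u,w)$, the payoff becomes

$$
\|R_C^{1/2}u\|_{L^2}^2+\Psi(\mathcal Z(s)\zeta)-\lambda\|w\|_{L^2}^2 .
$$

Here $\mathcal Z(s)\zeta=(\sqrt s\,y(\cdot),y(1))$ defines a bounded linear operator that is smooth in $s>0$, and $\Psi$ is the square of a continuous seminorm.

Work in a small compact neighborhood of a point with $s>0$. Take nearly optimal strategies for $U^{\gamma^2}$ at $(y\pm h,s\pm\sigma)$. Let $u_\pm$ be their responses to $w$, and play $u=(u_++u_-)/2$ from $(y,s)$. Put $\zeta_\pm=(y\pm h,u_\pm,w)$ and $\mu=\|\zeta_+\|+\|\zeta_-\|$. Near-optimality gives $\mu^2\le C(1+\|w\|_{L^2}^2)$.

By Taylor's formula, $\mathcal Z(s)\zeta$ differs from the average of $\mathcal Z(s\pm\sigma)\zeta_\pm$ by at most $C(\sigma^2\mu+|\sigma|\,\|\zeta_+-\zeta_-\|)$. Since $\Psi$ is convex, the new payoff exceeds the average of the two old payoffs by at most

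$$
C\mu\Big(\sigma^2\mu+|\sigma||h|+|\sigma|\,\|u_+-u_-\|_{L^2}\Big)-\tfrac14\|R_C^{1/2}(u_+-u_-)\|_{L^2}^2\le C(\sigma^2\mu^2+|h|^2).
$$

Absorb the term $C\sigma^2\|w\|_{L^2}^2$ into the disturbance weight and apply (6.4). This gives

$$
U^{\gamma^2}(y,s)\le\tfrac12U^{\gamma^2}(y+h,s+\sigma)+\tfrac12U^{\gamma^2}(y-h,s-\sigma)+C(\sigma^2+|h|^2).
$$

Since $V$ is continuous, it is locally semiconvex on $O$, and hence path differentiable.

Finally, if $B_{D1}=0$, the maximizers at a jump do not depend on $u_D$. If $B_{D2}=0$, they all have $\omega=0$. ∎

### 6.2. The Form of the Laws and the Role of Path Differentiability

In both games below, $x=(y,\tau)$ and the flow is $\dot y=u+w$, $\dot\tau=1$ on $O=\{\tau<1\}$, with $\ell=0$. On $D=\{\tau=1\}$, the jump map is the identity and has zero cost. With $q=V$, these are finite-horizon games with terminal cost $V$.

**Example 6.2 (Nonconvex and multivalued laws).** Let $y\in\mathbb R^2$, with no running cost and

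$$
u\in[-1,1]\times[-2,2],\qquad w\in[-2,2]\times[-1,1].
$$

Then $H=p_\tau+|p_1|-|p_2|$, and $V=|y_1|-|y_2|$ is a path-differentiable viscosity solution. Theorem 5.1 applies.

At points with $y_1>0$ and $y_2=0$, every $u$ gives

$$
\max_w\max_{p\in\partial V}p\cdot\dot x\ge2.
$$

Thus $V$ violates the Clarke-type flow inequality of [1]. At these points, $K_{C1}=\{(-1,2),(-1,-2)\}$. Convexifying this law would allow $u=(-1,0)$, against which $w=(2,0)$ increases $V$ at unit rate.

At points with $y_1=0$ and $y_2>0$, we have $K_{C1}=[-1,1]\times\{2\}$. Against a constant input $(w_1,0)$ with $|w_1|<1$, the only solution slides with $u_1=-w_1$. The state trajectory is the same for all such $w_1$. Hence no single-valued selection of $K_{C1}$ is playable against every input.

**Proposition 6.3 (Path differentiability cannot be dropped).** *Let $y\in\mathbb R$, $a(u)=u^2/2$ and $b(w)=w^2/2$. For every Lipschitz function $\varphi$, the function $V(y,\tau)=\varphi(y)$ is a viscosity solution. An exact saddle point with value $V$ and outer semicontinuous laws exists if and only if $\varphi$ is path differentiable.*

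*Proof.* Here $H=p_\tau$, which proves the first claim. Sufficiency follows from Theorem 5.1.

For necessity, let $K_{C1}$ be an outer semicontinuous law satisfying (3.2), and let $\kappa$ be a Borel selection of it. For every $v\ne0$, each line with $\dot y=v$ is a solution with $u=\kappa(x)$ and $w=v-u$. Along it, $L_C=\kappa v-v^2/2$. Differentiating (3.2) and applying Fubini's theorem gives

$$
\big(\varphi'(y)+\kappa(y,\tau)\big)v\le v^2/2\qquad\text{almost everywhere in }O.
$$

Take $\kappa=\max K_{C1}$ with $v=1/k$, and $\kappa=\min K_{C1}$ with $v=-1/k$, and let $k\to\infty$. It follows that $K_{C1}(y,\tau)=\{-\varphi'(y)\}$ almost everywhere.

Fix $\tau$ for which this holds on a set $E\subset\mathbb R$ of full measure. Outer semicontinuity makes $\varphi'$ continuous relative to $E$. Clarke's gradient can be computed while ignoring a null set [21, Theorem 2.5.1], so $\partial\varphi$ is a singleton on $E$.

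An absolutely continuous scalar curve has zero velocity at almost every time it spends outside $E$. Hence (2.1) holds along every such curve. ∎

For instance, let $\varphi'$ take each of the values $\pm1$ on a set of positive measure in every interval. Then $\varphi$ is not path differentiable, and no outer semicontinuous exact saddle point with value $V$ exists.

## 7. Conclusion and Future Work

For input-affine hybrid games with separated convex–concave input costs, every admissible path-differentiable viscosity solution generates an exact memoryless saddle point. The laws come from Isaacs' rule by restricting Clarke's gradient according to the sign of the Hamiltonian. They have solutions against arbitrary inputs and against each other, although their values need not be convex. Quadratic input costs also permit jointly playable single-valued Borel laws. For linear quadratic games with spontaneous jumps, strict feasibility alone supplies the required function.

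The results do not cover flows along the boundary of the flow set, or simultaneous moves at jumps when the static game has no saddle point. We leave open which further classes of nonlinear data force path differentiability, and whether Theorem 5.3 extends to nonquadratic input costs.

## References

[1] S. J. Leudo, F. Ferrante, and R. G. Sanfelice, *Two-player zero-sum hybrid games with set-valued dynamics*, arXiv:2611.04999, 2026.

[2] S. J. Leudo and R. G. Sanfelice, *Two-player zero-sum hybrid games*, arXiv:2407.10107.

[3] R. Isaacs, *Differential Games*, Wiley, 1965.

[4] L. D. Berkovitz, *A variational approach to differential games*, in Advances in Game Theory, Princeton University Press, 1964.

[5] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.

[6] N. N. Subbotina, *Universal optimal strategies in positional differential games*, Differential Equations, 19 (1983).

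[7] F. H. Clarke, Yu. S. Ledyaev, and A. I. Subbotin, *The synthesis of universal feedback pursuit strategies in differential games*, SIAM J. Control Optim., 35 (1997).

[8] L. C. Evans and P. E. Souganidis, *Differential games and representation formulas for solutions of Hamilton–Jacobi–Isaacs equations*, Indiana Univ. Math. J., 33 (1984).

[9] S. Dharmatti and M. Ramaswamy, *Zero-sum differential games involving hybrid controls*, J. Optim. Theory Appl., 128 (2006).

[10] R. Goebel, *Convexity in zero-sum differential games*, SIAM J. Control Optim., 40 (2002).

[11] A. Bacciotti and F. Ceragioli, *Nonsmooth optimal regulation and discontinuous stabilization*, Abstr. Appl. Anal. (2003).

[12] K. Kunisch and J. Schröder, *Local regularity analysis for Hamilton–Jacobi–Isaacs equations arising from zero-sum two-player games*, arXiv:2612.03915, 2026.

[13] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*, Princeton University Press, 2012.

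[14] M. Valadier, *Entraînement unilatéral, lignes de descente, fonctions lipschitziennes non pathologiques*, C. R. Acad. Sci. Paris, 308 (1989).

[15] J. Bolte and E. Pauwels, *Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning*, Math. Program., 188 (2021).

[16] A. Bressan, A. Cellina, and G. Colombo, *Upper semicontinuous differential inclusions without convexity*, Proc. Amer. Math. Soc., 106 (1989).

[17] L. C. Evans, *Adjoint and compensated compactness methods for Hamilton–Jacobi PDE*, Arch. Ration. Mech. Anal., 197 (2010).

[18] F. Cagnetti, D. Gomes, and H. V. Tran, *Aubry–Mather measures in the nonconvex setting*, SIAM J. Math. Anal., 43 (2011).

[19] D. W. Stroock and S. R. S. Varadhan, *Multidimensional Diffusion Processes*, Springer, 1979.

[20] J. E. Cardona and L. Kapitanski, *Semiflow selection and Markov selection theorems*, Topol. Methods Nonlinear Anal., 56 (2020).

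[21] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[22] M. G. Crandall and P.-L. Lions, *Viscosity solutions of Hamilton–Jacobi equations*, Trans. Amer. Math. Soc., 277 (1983).

[23] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, 2004.
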